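# Sharp Penalty Thresholds for Goal-Oriented MDPs with Dead Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

When dead ends cannot be avoided, a natural objective is to maximize the probability of reaching the goal and then minimize the expected cost of the successful trajectories. Kolobov, Mausam and Weld named this criterion iSSPUDE and stated that a sufficiently large finite penalty yields the same optimal policies. They gave no bound on the penalty, and large penalties are now known to optimize a different criterion. We recover the iSSPUDE optimum from a finite penalty in two ways and determine how large the penalty must be. Capping the total cost inside the expectation has worst-case threshold $\Theta((n+\log W)Wq^n)$, for $n$ states, integer costs up to $W$, and probability denominators up to a fixed $q$. No bounded concave charge on the total cost does better. Damping each transition by its cost gives an ordinary finite-penalty MDP on the same states and actions, with worst-case threshold $\Theta(n^2W^2q^n)$. We also prove tight guarantees for penalties below the threshold, which do not depend on the number of states.

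## 1 Introduction

Stochastic Shortest Path (SSP) MDPs model an agent that must reach a goal cheaply and can always do so with certainty. To handle irrecoverable failures, Kolobov et al. [2012] proposed two extensions. In fSSPUDE, the agent may give up by paying a finite penalty $D$. In iSSPUDE, it first maximizes the goal probability and then minimizes the expected cost conditional on success. Their Theorem 7 states that the two classes have the same optimal policies once $D$ exceeds some threshold. They leave open how to choose $D$, and ask whether iSSPUDE is inherently the harder class.

That theorem does not hold as stated. Consider a courier with two routes, each of which ends in a dead end with probability $1/2$. The first costs 3 up front. The second costs 1 up front and another 3 after the hazard has been passed. The conditional costs are 3 and 4, so iSSPUDE takes the first route. The finite-penalty costs are $3+D/2$ and $2.5+D/2$, so fSSPUDE takes the second for every $D>5$. This discrepancy is known. Trevizan et al. [2017] showed that large penalties optimize another criterion, Min-Cost given Max-Prob (MCMP), which also counts the costs of failed trajectories.

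It remains to find out which finite penalties do yield iSSPUDE-optimal policies, and how large they must be. We study two. The *capped* criterion minimizes $\mathbb E\min\{D,\text{total cost}\}$, so it caps the cost itself where fSSPUDE caps its expectation. The *damped* criterion multiplies the future cost of an action of cost $c$ by $1-c/D$.

Our main result (Theorems 5 and 6) is the following table. Here $n$ counts the states other than goals and dead ends, costs are integers from 1 to $W$, and each transition distribution has a common denominator at most $q$. The hidden constants depend only on $q$.

| Criterion | Greedy policies for large $D$ are optimal for | Worst-case threshold |
|---|---|---|
| fSSPUDE | MCMP | $\Theta(nWq^n)$ |
| capped | iSSPUDE | $\Theta((n+\log W)Wq^n)$ |
| damped | iSSPUDE | $\Theta(n^2W^2q^n)$ |

To our knowledge, none of these orders had been determined. In all, the contributions are: (1) a corrected equivalence theorem for the whole iSSPUDE class, negative costs included; (2) a polynomial-time estimate of the capped threshold of each positive-cost instance, and a proof that the exact threshold is EXPTIME-hard; (3) a reduction of positive-cost iSSPUDE to a single fSSPUDE, with tight guarantees below the threshold; and (4) the matching bounds above, together with the optimality of capping among concave charges.

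## 2 Background and Preliminaries

**MDPs with Dead Ends.** An MDP has finitely many states and actions, transition probabilities $\mathcal T(s,a,s')$, real costs $\mathcal C(s,a)$, and absorbing cost-free goals. A *policy* is stationary and deterministic. A *strategy* may use history and randomization.

Let $P(s)$ be the maximum probability of reaching a goal from $s$. A *dead end* has $P(s)=0$. The set $L$ of *live* states consists of those that are neither goals nor dead ends, and $n=|L|\ge1$. We identify policies that agree on $L$. A policy is *transient* if it leaves $L$ with probability 1 from every state.

When a pair $(s,a)$ is understood, we write $c=\mathcal C(s,a)$ and $Tf=\sum_{s'}\mathcal T(s,a,s')f(s')$. The random variable $Z$ is the total cost of a trajectory that reaches a goal, and is $\infty$ on all other trajectories.

Kolobov et al. require a policy to have infinite expected cost wherever it can miss the goal. We assume only the following consequence.

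**(A)** Under every policy, every recurrent class of non-goal states has positive mean cost.

We say that *costs are positive* if $c>0$ at all non-goal states. In that case (A) is automatic, and $W$ denotes an upper bound on the costs.

**The Infinite-Penalty Criterion.** For a policy $\pi$, let $P^\pi$ be its goal probability, $K^\pi(s)=\mathbb E^\pi_s[Z;Z<\infty]$, and $J^\pi=K^\pi/P^\pi$ its conditional cost. With $a=\pi(s)$,

$$P^\pi(s)=TP^\pi,\qquad K^\pi(s)=c\,TP^\pi+TK^\pi. \tag{1}$$

For transient $\pi$, these equations have a unique solution given the values outside $L$.

A policy is *iSSPUDE-optimal* if, at every live state, it attains $P$ and has the least conditional cost $J$ among the policies attaining $P$. Put $K=PJ$ on $L$ and $K=0$ elsewhere. For live $s$, define

$$\alpha(s,a)=P(s)-TP,\qquad \beta(s,a)=c\,TP+TK-K(s). \tag{2}$$

We use Theorems 4–6 of Kolobov et al. [2012], which the example above does not affect. In our notation they say that an optimal policy $\pi^*$ exists, that $\alpha\ge0$, and that $\beta\ge0$ whenever $\alpha=0$. They lead to two-stage algorithms, which find $P$ first and $J$ second. Teichteil-Königsbuch [2012] and Busatto-Gaston et al. [2023] also proceed in two stages.

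**The Finite-Penalty Criterion.** An fSSPUDE is an SSP with an extra action that gives up at cost $D$ [Kolobov et al., 2012, Theorem 3]. Its optimal cost is the unique solution, vanishing on goals, of

$$F(s)=\min\{D,\ \min_a\,[c+TF]\}. \tag{3}$$

Let $U^\pi$ be the expected cost that $\pi$ pays before leaving $L$. An *MCMP-optimal* policy minimizes $U^\pi$ subject to $P^\pi=P$. We write $D_{\rm fin}$ for the supremum of the penalties at which the fSSPUDE-optimal and MCMP-optimal policies differ.

## 3 Two Finite-Penalty Criteria

In this section we define the two criteria and characterize the policies that they should recover.

**Definition** The *capped* criterion minimizes $\mathbb E\min\{D,Z\}$ over strategies. Equivalently, it maximizes $\mathbb E(D-Z)^+$. For a real budget $b$, let $V(s,b)=\sup\mathbb E_s(b-Z)^+$. Conditioning on the first step gives

$$V(s,b)=\max_a TV(\cdot,b-c), \tag{4}$$

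with $V=b^+$ at goals and $V=0$ at dead ends. The *regret* of $a$ at $s$ is $\rho^{\rm cap}_D(s,a)=V(s,D)-TV(\cdot,D-c)$.

**Definition** Let costs be positive and $D>W$. In the *damped* MDP $M_D$, an action of cost $c$ jumps to a goal with probability $c/D$ and otherwise follows $\mathcal T$. Its Bellman equation is

$$F(s)=\min_a\,[c+(1-c/D)\,TF]. \tag{5}$$

The *regret* of $a$ at $s$ is $\rho^{\rm damp}_D(s,a)=c+(1-c/D)TF-F(s)$.

Under either criterion, a policy is *$\eta$-greedy* at $D$ if its regret is at most $\eta$ in every live state, and *greedy* if this holds with $\eta=0$. The thresholds $D_{\rm cap}$ and $D_{\rm damp}$ are the suprema of the penalties at which some greedy policy is not iSSPUDE-optimal. They are 0 if there is no such penalty. An optimal capped strategy changes its behavior as its budget drains, so the policy we extract from that criterion is the stationary one that is greedy at the full budget $D$.

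Both criteria belong to the tradition of utility-based planning with dead ends [Koenig and Liu, 2002, Freire et al., 2019]. With unit costs, capping is a finite horizon, and damping is the discounting used by Teichteil-Königsbuch et al. [2011]. In that case the finiteness of $D_{\rm damp}$ follows from Blackwell's [1962] theory. Busatto-Gaston et al. [2023] also suggest a connection between iSSPUDE's objective and bias optimality.

Let $A^*(s)=\{a:\alpha=\beta=0\}$. For a policy $\pi$, define $\alpha^\pi,\beta^\pi$ by (2) with $P^\pi,K^\pi$ in place of $P,K$.

**Lemma 1.** *(a) A policy is iSSPUDE-optimal if and only if it chooses from $A^*(s)$ at every live $s$. Such a policy is transient.*

*(b) A transient policy $\pi$ is iSSPUDE-optimal if $(\alpha^\pi,\beta^\pi)$ is lexicographically nonnegative at every live state and every action.*

*Proof.* (a) Necessity follows from (1). Conversely, suppose $\pi$ chooses from $A^*$ and has a recurrent class in $L$. Since $\alpha=0$, the function $P$ equals a constant $p>0$ on that class. Averaging $\beta=0$ over its stationary distribution shows that $p$ times its mean cost is zero, contrary to (A). Hence $\pi$ is transient. As $(P,K)$ solves (1), it equals $(P^\pi,K^\pi)$.

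(b) Iterating $\alpha^\pi\ge0$ along the transient policy $\pi^*$ gives $P^\pi\ge P$. Thus $P^\pi=P$ and $\alpha^\pi=\alpha$. It follows that $\beta^\pi\ge0$ on the actions of $\pi^*$, and iterating this inequality gives $K^\pi\le K$. □

For positive costs, three quantities govern the thresholds:

- $H=\max_{s\in L}J(s)$, so that $K\le HP$;
- $R$, the largest of 0 and the ratios $-\beta/\alpha$ with $\alpha>0$;
- $\gamma$, the smallest of $H$, the numbers $H\alpha$ with $\alpha>0$, and the numbers $\beta$ with $\alpha=0<\beta$.

For rational data, linear programming gives $P$ and $K$, and hence all three quantities, in polynomial time. By their definitions,

$$D\alpha+\beta\ge0\ \text{ if } D\ge R,\qquad D\alpha+\beta\ge\gamma\ \text{ if } D\ge R+H \text{ and } a\notin A^*(s). \tag{6}$$

Finally, we need a class of criteria against which to compare capping.

**Definition** A *concave charge* assigns to each $D$ a nondecreasing concave function $\varphi_D$ on $[0,\infty)$ with
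$$\tfrac12\min\{z,D\}\le\varphi_D(z)\le\min\{z,D\},$$
and sets $\varphi_D(\infty)=D$. Its threshold on a positive-cost MDP is the supremum of the $D$ for which, at some live $s$, an action outside $A^*(s)$ is an optimal first action for minimizing $\mathbb E\varphi_D(Z)$.

The two inequalities fix the scale. Examples are the cap and the exponential charge $D(1-e^{-z/D})$.

No concave charge preserves all ties. A sure cost of 2 and a geometric number of unit-cost steps with mean 2 are equally good for iSSPUDE. For $D>2$, the function $\varphi_D$ is bounded and nonconstant on $[1,\infty)$, hence not affine there, so Jensen's inequality strictly favors the random cost. Damping favors it too, valuing it at $2/(1+1/D)$. Recovering the *entire* set of optimal policies therefore requires a tolerance $\eta>0$.

## 4 The Case of a Capped Cost

We begin with the corrected equivalence, for costs of either sign.

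**Theorem 1.** *Under (A), $V$ is finite and $\rho^{\rm cap}_D-(D\alpha+\beta)\to0$ as $D\to\infty$. Consequently $D_{\rm cap}<\infty$. Moreover, for each sufficiently small $\eta>0$ and all sufficiently large $D$, the $\eta$-greedy policies are exactly the iSSPUDE-optimal policies.*

*Proof.* Lower every non-goal cost by a $\delta>0$ so small that (A) persists, and give each non-goal state a free action leading to a goal. Now some policy reaches the goal surely, and each policy that can miss it has infinite cost from some state. The Bellman equation of such an MDP has a finite solution $h$ vanishing on goals [Bertsekas and Tsitsiklis, 1991]. Hence $c+Th-h(s)\ge\delta$ for all original actions at non-goal states.

Until a goal is reached, the process "cost so far plus $h$ of the current state" thus has bounded increments with conditional mean at least $\delta$. For a small $\lambda>0$, the exponential of $-\lambda$ times this process is a supermartingale under every strategy. Fatou's lemma gives $\mathbb E_se^{-\lambda Z}\le e^{-\lambda h(s)}$. Since $(b-z)^+\le e^{\lambda(b-z)}/\lambda$, the value $V$ is finite.

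Define the remainder
$$r(s,b)=V(s,b)-bP(s)+K(s).$$
It vanishes outside $L$ for $b\ge0$. Playing $\pi^*$ shows that $r\ge0$. Raising the budget by $t$ gains at most $tP(s)$, so $r$ is nonincreasing in $b$. Substituting the definition of $r$ into the regret gives

$$\rho^{\rm cap}_b(s,a)=b\alpha+\beta+r(s,b)-Tr(\cdot,b-c). \tag{7}$$

The least regret at each state is zero. Therefore the limit $r_\infty=\lim_{b\to\infty}r(\cdot,b)$ satisfies
$$r_\infty(s)=\max_{a:\,\alpha=0}\,[-\beta+Tr_\infty]\qquad(s\in L).$$
Suppose $\max r_\infty>0$, and let $X\subseteq L$ be the set on which this maximum is attained. At a state of $X$, a maximizing action must have $\beta=0$ and stay in $X$. Then some policy choosing from $A^*$ is not transient, contrary to Lemma 1(a).

Thus $r_\infty=0$, and (7) gives the claimed limit. The quantity $D\alpha+\beta$ vanishes on $A^*$, and on other actions it is a positive constant or tends to infinity. Lemma 1(a) gives the remaining claims. □

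For the rest of the paper, costs are positive. We next locate the threshold of an individual instance.

The number $R$ is the counterpart for costs of the *saturation point* for nonnegative rewards [Baier et al., 2017; Piribauer and Baier, 2019, Proposition 10]. Accumulated reward never returns below a saturation point. A budget, however, drains toward $R$ and may fall below it, so we must bound the influence of small budgets on large ones.

**Lemma 2.** *Let $B\ge W$. Suppose that for every $b>B$, each live state has an action with $\rho^{\rm cap}_b=0$ and $b\alpha+\beta\ge0$. Then for all $s$ and all $b\ge0$,*
$$r(s,b)\le K(s)f(b),\qquad\text{where } f(b)=\min\{1,e^{-(b-B)/H}\}.$$

*Proof.* Outside $L$ both sides vanish. For $b\le B$, the claim follows from $V(s,b)\le bP(s)$. For larger $b$, we use induction in steps of the smallest cost. Take the action in the hypothesis and put $x=f(b-c)\le1$. By (7), the induction hypothesis and (2),
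$$r(s,b)\le-(b\alpha+\beta)+x\,TK=-(b\alpha+\beta)+x(c\alpha+\beta)+x\,(K(s)-cP(s)).$$
As $c\le b$, we have $x(c\alpha+\beta)\le x(b\alpha+\beta)\le b\alpha+\beta$. Using $P\ge K/H$, we conclude that
$$r(s,b)\le xK(s)(1-c/H)\le K(s)\,x\,e^{-c/H}\le K(s)f(b).\qquad\square$$

**Theorem 2.** *Let $\Lambda=2W+H+H\ln(H/\gamma)$. Then*
$$|D_{\rm cap}-R|\le\Lambda.$$
*For every $D>R+\Lambda$, the $\gamma/2$-greedy policies are exactly the iSSPUDE-optimal policies.*

*Proof.* By (6), Lemma 2 applies with $B=\max\{R,W\}$. If $D>R+\Lambda$, both remainder terms in (7) are nonnegative and at most $He^{-(D-W-B)/H}<\gamma/2$. By (6), the regret is then below $\gamma/2$ on $A^*$ and above $\gamma/2$ elsewhere. This proves the last claim and $D_{\rm cap}\le R+\Lambda$.

For the other direction, Lemma 2 also applies with $B=\max\{D_{\rm cap},W\}$, because above $D_{\rm cap}$ every zero-regret action lies in $A^*$. Put $b=R-H$. If $b\le B$, then $R\le D_{\rm cap}+\Lambda$ already. Otherwise, take a pair $(s,a)$ attaining $R$. Its regret is nonnegative, so (7) gives
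$$r(s,b)\ge-(b\alpha+\beta)=H\alpha\ge\gamma.$$
Lemma 2 now forces $b\le B+H\ln(H/\gamma)$, and again $R\le D_{\rm cap}+\Lambda$. □

**Value Iteration:** With unit costs, the $k$-th synchronous sweep of ordinary SSP value iteration, started from zero, computes $k-V(\cdot,k)$. These values diverge wherever $P<1$. Nevertheless, for $k>R+\Lambda$, every policy that is greedy in sweep $k$ is iSSPUDE-optimal. Theorem 2 is thus a turnpike theorem in the sense of Shapiro [1968], for a problem with dead ends. Related results include the asymptotics of multichain value iteration [Schweitzer and Federgruen, 1979] and finite-horizon approximations of SSPs without dead ends [Chen et al., 2021].

No polynomial-time computation can remove the error term in Theorem 2 entirely.

**Theorem 3.** *Given a rational unit-cost MDP and a binary integer $B$, deciding whether $D_{\rm cap}\ge B$ is EXPTIME-hard.*

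*Proof.* Consider an MDP with rational rewards $w$ and discount $1/2$, a state $u$, an action $a_0$ and a binary horizon $k$. Deciding whether $a_0$ is an optimal first action at $u$ for $k$ steps is EXPTIME-hard [Balaji et al., 2019, Theorem 1; the reduction in their Theorem 2 permits any fixed discount]. An affine change of rewards lets us assume $0\le w\le1$.

Build a unit-cost MDP as follows. Each action follows its old distribution with probability $1/2$, enters the goal with probability $w/2$, and enters a new state $y$ with probability $(1-w)/2$. State $y$ leads to the goal. At the old states, $V(\cdot,1)=0$, and for integers $b\ge2$,
$$V(s,b)=\tfrac12\max_a\,[\,w+T_{\rm old}V(\cdot,b-1)\,]+\tfrac12(b-2).$$
Up to a state-independent term, $2V(\cdot,b)$ is therefore the old $(b-1)$-step value. Add a copy $u'$ of $u$ whose only action is $a_0$. Then $V(u',\cdot)\le V(u,\cdot)$, with equality at budget $k+1$ exactly on yes-instances.

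The MDP built so far does not depend on $k$ and has $R=0$ and $H\le3$. Its $\gamma$ has polynomially many bits, so Theorem 2 bounds its threshold by a polynomial in the input size. If $k+2$ does not exceed this bound, we solve the instance directly.

Otherwise, add a state $s_0$ with two actions. Action $a$ goes to $u$ or $y$ with probability $1/2$ each. Action $a'$ goes to $u'$ with probability $1/2$, to a dead end with probability $1/(2k+2)$, and to the goal otherwise. Only $a$ is iSSPUDE-optimal. At a budget $b\ge2$, the value of $a'$ minus that of $a$ is
$$\tfrac12\,[V(u',b-1)-V(u,b-1)]+\tfrac12\Big[1-\frac{b-1}{k+1}\Big].$$
This is continuous in $b$ and negative for $b>k+2$. At $b=k+2$, it is zero on yes-instances and negative on no-instances. Hence $D_{\rm cap}\ge k+2$ exactly on yes-instances. □

## 5 The Case of a Damped Cost

The capped criterion tracks a budget, while the damped one needs no extra state. It also behaves well below its threshold. This contrasts with fSSPUDE, for which Kolobov et al. observe that greedy policies may then have arbitrarily low goal probability.

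**Theorem 4.** *Let $D>\max\{H,W\}$.*

*(a) Every greedy policy $\pi$ of $M_D$ satisfies, at every live state of the original MDP,*
$$P^\pi(s)\ge\Big(1-\frac{J(s)}D\Big)P(s),\qquad J^\pi(s)\le\frac{J(s)}{1-H/D}.$$
*Neither factor can be improved in general.*

*(b) If $D>R+H+2H(H+W)/\gamma$, the $\gamma/2$-greedy policies of $M_D$ are exactly the iSSPUDE-optimal policies.*

*Proof.* (a) Put $v=D-F$, with $F$ from (5). Then $v(s)=\max_a(1-c/D)Tv$, and $v=D$ at goals. Unrolling this equation gives

$$v(s)=D\,\max_{\pi'}\ \mathbb E^{\pi'}_s\Big[\prod_t(1-c_t/D);\ Z<\infty\Big], \tag{8}$$

where $c_t$ is the cost of step $t$ in the original MDP. Greedy policies attain the maximum. As $v>0$ on $L$, they are transient.

Using $\pi^*$ and $\prod_t(1-c_t/D)\ge1-Z/D$, we get

$$v\ge DP-K\ge(D-H)P. \tag{9}$$

Since $v\le DP^\pi$, the first inequality in (9) gives the bound on $P^\pi$.

The function $g=DP^\pi-v$ vanishes outside $L$ and satisfies $g(s)=Tg+(c/D)Tv$ along $\pi$. Let $Y(s)$ be the expected sum of $c\,TP$ along $\pi$ until it leaves $L$. By (1) and $P\ge P^\pi$, we have $Y\ge K^\pi$. Summing the equation for $g$ and using (9) yields, on $L$,

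$$(1-H/D)\,Y\le g\le DP^\pi-(D-J)P\le P^\pi J. \tag{10}$$

Dividing by $P^\pi$ gives the bound on $J^\pi$.

For tightness, take one live state with three actions. The first reaches the goal surely at cost $H$. The other two cost $c<H$. The second reaches the goal with probability $(D-H)/(D-c)$ and otherwise enters a dead end. The third reaches the goal with probability $(c/H-c/D)/(1-c/D)$ and otherwise stays in place. All three are greedy, with $F=H$, and only the first is iSSPUDE-optimal. As $c\to0$, the second and third attain the two bounds in the limit.

(b) Let $r=v-DP+K$. It is nonnegative by (9) and vanishes outside $L$. Substitution gives
$$\rho^{\rm damp}_D(s,a)=D\alpha+\beta+r(s)-(c/D)\,TK-(1-c/D)\,Tr.$$
Along a greedy policy the left side is zero, so (6) implies $r(s)\le(H/D)\,c\,TP+Tr$. Summing and using (10), we obtain $r\le(H/D)Y\le H^2/(D-H)$. Hence, for every action,
$$|\rho^{\rm damp}_D-(D\alpha+\beta)|\le\frac{H(H+W)}{D-H}<\frac\gamma2.$$
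Now apply (6) and Lemma 1(a). □

Thus a penalty $D>W$ with $D\ge H/\epsilon$ loses at most a factor $1-\epsilon$ in each objective, however many states there are and however small the goal probabilities are.

**Heuristic Search:** Every policy of $M_D$ reaches the goal with probability 1, and $F<D$ on $L$. So $M_D$ is an SSP, and also an fSSPUDE with penalty $D$ in which no live state gives up. Above $D_{\rm damp}$, a single run of an optimal SSP solver therefore solves the iSSPUDE, with no separate stage for goal probabilities. Heuristics transfer as well. If $\hat P\ge P$ and $\hat h(s)$ is a lower bound on the cost of every path from $s$ to a goal, then (8) shows that $D(1-\hat Pe^{-\hat h/D})$ is admissible.

## 6 Worst-Case Thresholds for Equivalence

For $q\ge2$, let $\mathcal M(n,W,q)$ be the class of MDPs with at most $n$ live states, non-goal costs in $\{1,\dots,W\}$, and a common denominator at most $q$ for each distribution $\mathcal T(s,a,\cdot)$.

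The closest earlier bounds concern a uniform discount factor [Gaubert et al., 2025, Allamigeon et al., 2026]. Allamigeon et al. compare policies that differ in one state, and obtain bounds on the Blackwell threshold that are tight in the order of the denominator. Our upper bound for damping uses the same comparison, and for unit costs we do not claim its exponential factor as new. For that criterion, what we add is cost-dependent discounting and the exact factor $n^2W^2$.

### 6.1 Upper Bounds

**Theorem 5.** *Every MDP in $\mathcal M(n,W,q)$ satisfies*
$$D_{\rm fin}\le nWq^{n+1},\qquad D_{\rm cap}\le(7n+\ln W)\,Wq^{n+1},\qquad D_{\rm damp}\le2n(n+1)\,W^2q^{n+1}.$$

*Proof.* We may assume $|L|=n$. We use the following standard fact.

$(*)$ If each row of a square matrix is a unit coordinate vector minus a nonnegative vector of sum at most 1, then its determinant lies in $[-1,1]$.

Indeed, the determinant is affine in each subtracted vector, so it suffices to let each be zero or a unit vector. Every row then has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. Such matrices are totally unimodular.

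*Arithmetic estimates.* Let $\pi$ satisfy $P^\pi=P$, so that it is transient. Let $T_\pi$ be its transition matrix on $L$, and put $\Delta=\det(I-T_\pi)\in(0,1]$ and $N=(I-T_\pi)^{-1}$. The entry $N(s,j)$ is the expected number of visits to $j$ from $s$. Cramer's rule and $(*)$ give $N(s,j)\le N(j,j)\le1/\Delta$. Therefore $U^\pi\le nW/\Delta$.

Clearing denominators row by row turns $I-T_\pi$ into an integer matrix with determinant $d\le\Delta q^n$. By (1), $dP$ and $d^2K^\pi$ are integer vectors. Every positive value of $P$ or $\alpha$ is thus at least $1/(qd)\ge q^{-n-1}/\Delta$. For live $s$ it follows that

$$U^\pi(s)\le nWq^{n+1}P(s),\qquad U^\pi(s)\le nWq^{n+1}\alpha(s,a)\ \text{ if }\alpha(s,a)>0. \tag{11}$$

*The finite penalty.* The policies with $P^\pi=P$ are the transient policies that use only actions with $\alpha=0$. Keeping those actions and stopping outside $L$ gives an SSP. Let $U$ be its optimal cost and $\beta'=c+TU-U(s)$. Then $\beta'\ge0$ when $\alpha=0$, and the MCMP-optimal policies are those using only actions with $\alpha=\beta'=0$.

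Let $D>nWq^{n+1}$ and $F=D(1-P)+U$. At a live state,
$$c+TF-F(s)=D\alpha+\beta',\qquad D-F(s)=DP(s)-U(s).$$
Apply (11) to an MCMP-optimal policy, and note that $\beta'\ge-U(s)$. The first expression is positive unless $\alpha=\beta'=0$, and the second is always positive. So $F$ solves (3), and its greedy policies are exactly the MCMP-optimal ones.

*The cap.* Take $\pi=\pi^*$. Since $-\beta\le K(s)\le U^\pi(s)$, (11) gives $R\le nWq^{n+1}$. Every positive $\beta$ is at least $1/(qd^2)$, and $H\ge1$, so $\gamma\ge q^{-2n-1}$.

To bound $H$, note that $P(s)\ge\Pr_s[\text{visit }j]\,P(j)$. Hence
$$K(s)\le W\sum_jN(s,j)P(j)\le WP(s)\sum_jN(j,j).$$
Suppose a shortest path of $\pi$ from $j$ out of $L$ has length $\ell_j$. This path does not revisit $j$ and has probability at least $q^{-\ell_j}$, so $N(j,j)\le q^{\ell_j}$. The $i$-th smallest of the $\ell_j$ is at most $i$. Thus $H\le W(q+\dots+q^n)\le2Wq^n$. Theorem 2 and $\ln q\le q/e$ now give
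$$D_{\rm cap}\le nWq^{n+1}+2W+2Wq^n\big(1+\ln(2Wq^{3n+1})\big)\le(7n+\ln W)Wq^{n+1}.$$

*Damping.* Let $D>2n(n+1)W^2q^{n+1}$, let $\pi$ be greedy in $M_D$, and fix a live state $s$ and an action $a$. Merge the goals into one state. List the $n$ pairs $(j,\pi(j))$, followed by $(s,a)$. Let the $i$-th pair have state $s_i$, cost $c_i$, and transition vector $t_i$ restricted to $L$ and the goal.

For $z\in[0,1]^{n+1}$, let $\Psi(z)$ be the determinant with rows $\mathbf 1_{s_i}-z_it_i$, the goal column coming last. It is affine in each $z_i$ and is bounded by 1 in absolute value, by $(*)$. Its first partial derivatives are therefore bounded by 2, and its mixed second derivatives by 4. The polynomial
$$\Phi(\epsilon)=\Psi(1-\epsilon c_1,\dots,1-\epsilon c_{n+1})$$
thus satisfies, on $[0,1/W]$,

$$|\Phi'|\le2(n+1)W,\qquad|\Phi''|\le4n(n+1)W^2. \tag{12}$$

Clearing denominators shows that each nonzero coefficient of $\Phi$ has absolute value at least $q^{-n-1}$.

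Let $v_\epsilon$ solve $v_\epsilon(j)=(1-\epsilon c)Tv_\epsilon$ along $\pi$, with value 1 at the goal and 0 at dead ends. Since $\pi$ is transient, differentiating this system and comparing with (1) gives $v_\epsilon=P^\pi-\epsilon K^\pi+O(\epsilon^2)$.

Add $v_\epsilon(j)$ times column $j$ to the goal column, for every $j\in L$. The first $n$ entries of that column become zero, so
$$\Phi(\epsilon)=\Delta(\epsilon)\,[v_\epsilon(s)-(1-\epsilon c)Tv_\epsilon]=\Delta(\epsilon)\,[\alpha^\pi+\epsilon\beta^\pi+O(\epsilon^2)].$$
Here the brackets refer to $(s,a)$, and $\Delta(\epsilon)>0$ is the leading $n\times n$ minor. At $\epsilon=1/D$, the first bracket equals $\rho^{\rm damp}_D(s,a)/D$, so $\Phi(1/D)\ge0$.

If $\alpha^\pi<0$, then $\Phi(0)\le-q^{-n-1}$. If $\alpha^\pi=0>\beta^\pi$, then $\Phi(0)=0$ and $\Phi'(0)\le-q^{-n-1}$. In either case, Taylor's theorem and (12) give $\Phi(1/D)<0$, a contradiction. By Lemma 1(b), $\pi$ is iSSPUDE-optimal. □

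### 6.2 Lower Bounds

**Theorem 6.** *(a) There is an absolute constant $\kappa>0$ with the following property. For all $q\ge2$, $W\ge1$ and $n\ge41$, the class $\mathcal M(n,W,q)$ contains an MDP with $D_{\rm fin}\ge\kappa nWq^{n-4}$. It also contains an MDP on which every concave charge, including the cap, has threshold at least $\kappa(n+\ln W)Wq^{n-4}$.*

*(b) For each $q\ge2$ there are $\kappa_q>0$ and $n_q$ such that, for all $n\ge n_q$ and $W\ge1$, some MDP in $\mathcal M(n,W,q)$ has $D_{\rm damp}\ge\kappa_qn^2W^2q^n$.*

*Proof.* We use two components. Put $\theta=-1/q$.

A *ladder* has states $x_1,x_2,\dots$, each with one action of cost $W$. From $x_i$ it moves to $x_{i-1}$ with probability $1-1/q$ and to $x_{i-2}$ with probability $1/q$. The associated homogeneous recurrence has the solutions $1$ and $\theta^i$.

A *coin* $\langle u,u'\rangle$ has two unit-cost states and is entered at the first. With probability $1-1/q$, the first state exits to $u$ and the second to $u'$. Otherwise each moves to the other. The coin exits to $u$ with probability $q/(q+1)$, and its expected cost is $q/(q-1)\le2$.

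In each instance below, the only choice is between two actions $a$ and $a'$ at a start state that is never revisited. Only $a$ will be iSSPUDE-optimal. For part (a), let $m\in\{n-4,n-3\}$ be even, so that $m\ge38$.

*A small gap in probability.* Let $x_0$ be the goal and $x_{-1}$ a dead end. Then $P(x_i)=(q+\theta^i)/(q+1)$. At unit cost, $a$ enters $x_m$ and $a'$ enters $\langle x_0,x_{-1}\rangle$. There are $m+3$ live states. The goal probability $p$ of $a$ is at least $2/3$, and it exceeds that of $a'$ by $q^{-m}/(q+1)$.

Take $D=mWq^m/4$. Every successful trajectory under $a$ costs at least $mW/2\le D$. For any concave charge, therefore,
$$\mathbb E_a\varphi_D(Z)\ge D(1-p)+\frac{mW}6,\qquad\mathbb E_{a'}\varphi_D(Z)\le D(1-p)+\frac{mW}{12}+3.$$
As $m>36$, action $a'$ is strictly better. Both estimates also hold for the fSSPUDE costs, because a trajectory that gives up pays at least $D$ however it would have ended. MCMP chooses $a$. Thus $D_{\rm fin}$ and the threshold of every concave charge are at least $mWq^m/4$.

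*A long tail.* This instance is needed only for $W\ge16$, since otherwise $\ln W$ is absorbed by $n$. Take states $u_0,\dots,u_{m-1}$ of cost $W$, and let $u_m$ be the goal. From $u_i$, move to $u_{i+1}$ with probability $1/q$ and to $u_0$ otherwise. Let $X$ be the total cost from $u_0$.

The number of steps from $u_0$ is the waiting time for $m$ consecutive successes in independent trials. The event that a given window of $m$ trials contains a failure is decreasing, and decreasing events of independent trials are positively correlated [Harris, 1960]. For $t=\lfloor q^m(\ln W)/4\rfloor$, this gives
$$\Pr[X>Wt]\ge(1-q^{-m})^t\ge e^{-2tq^{-m}}\ge W^{-1/2}.$$

Add two states of cost $W$, the first leading to the goal and the second to $u_0$. Action $a$ costs 1 and enters the first new state or $u_0$. Action $a'$ costs 2 and enters the goal or the second new state. All four branches have probability $1/2$, and there are again $m+3$ live states. The total cost is $1+W$ or $1+X$ under $a$, and $2$ or $2+W+X$ under $a'$. The mean under $a$ is smaller by 1.

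Take $D=Wt/8\ge W+1$. Let $\sigma$ be the average slope of $\varphi_D$ on $[2,W+1]$. Then
$$\sigma\ge\frac{(W+1)/2-2}{W-1}\ge\frac14.$$
By concavity, the average slope on $[1+X,\,2+W+X]$ is always at most $\sigma$. When $X>Wt$, it is at most $D/(Wt)\le\sigma/2$. Consequently,
$$2\big(\mathbb E_{a'}\varphi_D(Z)-\mathbb E_a\varphi_D(Z)\big)\le-\sigma(W-1)+\sigma(W+1)\Big(1-\frac1{2\sqrt W}\Big)=\sigma\Big(2-\frac{W+1}{2\sqrt W}\Big)<0.$$
The threshold is thus at least $Wt/8$. Taking whichever of the two instances gives the larger bound proves (a).

*A small gap in mean and a large gap in variance.* For (b), put $\mu=Wq/(q+1)$. Take the ladder up to $x_{2k-1+q}$, and let $x_0$ and $x_{-1}$ lead to the goal at costs $\lceil\mu\rceil$ and 1, respectively. Solving the recurrence gives
$$J(x_i)=A+\mu i+B\theta^i,\qquad B=\frac{\lceil\mu\rceil-1-\mu}{q+1}\in\Big[-\frac1{q+1},0\Big),$$
for a constant $A$.

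At unit cost, $a$ enters $\langle x_k,x_{k-1}\rangle$. At unit cost, $a'$ enters $\langle x_0,x_{-1}\rangle$ or $\langle x_{2k-1},x_{2k-1+q}\rangle$ with probability $1/2$ each. There are $2k+q+8$ live states, and we take the largest $k$ for which this is at most $n$.

The mean exit indices of the three coins are $k$, $0$ and $2k$, each minus $1/(q+1)$. Hence the linear terms contribute equally to $a$ and $a'$. The $\theta^i$ terms cancel in the first two coins, because $q\theta^i+\theta^{i-1}=0$. What remains is
$$\mathbb E_{a'}Z-\mathbb E_aZ=\frac{B\,\theta^{2k-1}(q+\theta^q)}{2(q+1)}\in(0,q^{-2k}].$$

Let $k\to\infty$. By the law of large numbers, $Z/(\mu k)$ tends to 1 under $a$, and to 0 or 2 with equal probabilities under $a'$. The number of ladder steps is at most $2k+q$, the coins have geometric durations, and neither depends on $W$. So the moments converge too, uniformly in $W$:
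$$\mathbb E_{a'}Z^2-\mathbb E_aZ^2=(1+o(1))(\mu k)^2,\qquad W\,\mathbb E_{a'}Z=o((\mu k)^2),\qquad\mathbb E_{a'}Z^3=O((\mu k)^3).$$

For $\epsilon\le1/W$, the Bonferroni inequalities give
$$1-\epsilon Z+\frac{\epsilon^2}2(Z^2-WZ)-\frac{\epsilon^3}6Z^3\le\prod_t(1-\epsilon c_t)\le1-\epsilon Z+\frac{\epsilon^2}2Z^2.$$
Take $D=1/\epsilon=(\mu k)^2q^{2k}/4$. Then $D>W$ for large $k$, and $\epsilon\mu k\to0$. The expected product under $a'$ exceeds that under $a$ by at least
$$-\epsilon q^{-2k}+\big(\tfrac12-o(1)\big)\epsilon^2(\mu k)^2=(1-o(1))\,\epsilon q^{-2k}>0.$$
By (8), $a'$ is greedy in $M_D$. Since $2k\ge n-q-9$ and $\mu\ge2W/3$, this proves (b). □

## 7 Conclusion

A large penalty for giving up does not in general produce iSSPUDE-optimal policies. Capping the total cost does, for every MDP in the class. With positive costs, its threshold lies within an explicit distance of a quantity computable in polynomial time. In the worst case, that threshold is optimal among concave charges up to a factor depending only on the denominators.

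Damping needs a larger penalty in the worst case but keeps the state space unchanged. For positive integer costs and rational probabilities, it answers the question of Kolobov et al. in the following sense: an iSSPUDE can be rewritten, action by action, as one fSSPUDE whose penalty has $O(n\log q+\log W)$ bits. In factored domains $n$ is very large, and the guarantee of Theorem 4(a) is the more useful one. We have not run experiments, and whether the reduction speeds up heuristic search in practice remains to be tested.
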